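\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}
\title{Sharp and two-sided Bernstein inequalities for a supercritical branching process in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a branching process $\{Z_n\}$ in an i.i.d.\ random environment in which every individual has at least one child. The logarithm $X$ of the conditional mean offspring number is assumed to have mean $\mu$ and variance $\sigma^2>0$, and to satisfy Bernstein's condition. We first obtain the optimal Bernstein constant for the upper tail of $\ln(Z_{n_0+n}/Z_{n_0})$. With no further assumption on the offspring laws, we then prove an explicit two-sided Bernstein inequality around the conditional mean given $Z_{n_0}$, with variance term $(1+o(1))n\sigma^2$. Finally, we show that a two-sided Bernstein inequality with centre $n\mu$ and variance term $n\sigma^2$ holds if and only if truncating the family sizes at $e^u$ lowers $\mu$ by $O((\ln u/u)^{2/3})$. This condition is strictly weaker than the Kesten--Stigum condition. Non-asymptotic confidence intervals are derived.
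\end{abstract}

\begin{keyword}
Bernstein's inequality; Branching processes; Random environment; Lower deviations
\MSC primary 60J80; 60K37; secondary 60E15; 60F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

A branching process in a random environment (BPRE), a model due to Smith and Wilkinson \cite{SW}, describes a population whose reproduction law is drawn afresh in every generation. Let $\xi=(\xi_0,\xi_1,\dots)$ be independent and identically distributed (i.i.d.), and let each $\xi_n$ determine a law $p(\xi_n)=\{p_i(\xi_n):i\ge0\}$ on the non-negative integers. The population sizes are
$$Z_0=1,\qquad Z_{n+1}=\sum_{i=1}^{Z_n}N_{n,i},\quad n\ge0,$$
where, given $\xi$, the family sizes $N_{n,i}$ are independent and $N_{n,i}$ has law $p(\xi_n)$. We write $\PP_\xi,\E_\xi$ for the quenched law and expectation, and $\PP,\E$ for the annealed ones. Put
$$m_n=\sum_{i\ge0}i\,p_i(\xi_n),\quad S_n=\sum_{k=0}^{n-1}\ln m_k,\quad X=\ln m_0,\quad \mu=\E X,\quad \sigma^2=\E(X-\mu)^2.$$
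Our standing assumption, which is that of \cite{Xu}, is
\begin{equation}\label{standing}
p_0(\xi_0)=0\ \text{ a.s.}\qquad\text{and}\qquad 0<\sigma^2<\infty .
\end{equation}
It gives $X\ge0$ and $\mu>0$, so the process is supercritical. We study
$$Z_{n_0,n}=\frac{\ln (Z_{n_0+n}/Z_{n_0})-n\mu}{\sigma\sqrt n},\qquad n_0\ge0,\ n\ge1,$$
mostly under Bernstein's condition: for some $H>0$,
\begin{equation}\label{B}
\E(X-\mu)^k\le \tfrac12\,k!\,H^{k-2}\sigma^2\qquad\text{for all }k\ge2 .
\end{equation}

The asymptotic theory of $\ln Z_n$ is well developed. For large and moderate deviation principles, see Bansaye and Berestycki \cite{BB} and Huang and Liu \cite{HL}. When $X$ has an exponential moment, Grama, Liu and Miqueu \cite{GLM} proved a Cram\'er expansion under the assumption
\begin{equation}\label{Lp}
\E\,(Z_1^p/m_0)<\infty\qquad\text{for some }p>1,
\end{equation}
and Fan, Hu and Liu \cite{FHL} gave Cram\'er moderate deviations, uniform in $n_0$, under the Kesten--Stigum condition
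\begin{equation}\label{KS}
\E\,[(Z_1/m_0)\ln Z_1]<\infty .
\end{equation}

Less is known about bounds that hold for every $n$ and $x$. Ye \cite{Ye} bounded the far upper tail for bounded $X$. The main theorem of Xu \cite[Theorem 2.1]{Xu} states that (\ref{B}) implies
\begin{equation}\label{xu}
\PP(Z_{n_0,n}\ge x)\le 2\exp\bigg\{-\frac{x^2}{2\big(1+6(1+H)\frac{x}{\sigma\sqrt n}\big)}\bigg\},\qquad x>0 .
\end{equation}
Wu, Fan, Gao and Ye \cite[Lemma 4.7]{WFGY} proved a bound of the same shape for $\PP(Z_{0,n}\le -x)$, with unspecified constants, under (\ref{B}) and (\ref{Lp}). The proofs of these inequalities split $\ln Z_n$ into $S_n$ and $\ln W_n$, where $W_n=Z_ne^{-S_n}$, and the lower tail is handled by a harmonic moment of $W=\lim W_n$. This cannot be done without (\ref{KS}), because $W=0$ a.s.\ when (\ref{KS}) fails (Tanny \cite{Tanny}).

Under (\ref{standing}) and (\ref{B}) we strengthen (\ref{xu}) in three ways. First, we remove the factor $2$ and replace $6(1+H)$ by $\max\{H,1/2\}$, which is optimal for every $H$. Second, we prove an explicit Bernstein inequality for both tails around the conditional mean, for arbitrary offspring laws. Third, we determine exactly when a bound of the form (\ref{xu}) holds for $|Z_{n_0,n}|$. Neither (\ref{Lp}) nor (\ref{KS}) is necessary: the threshold lies at the power $2/3$ of the logarithm. The first improvement is elementary, and the other two are the main contribution.

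Section 2 contains the statements, Section 3 derives confidence intervals, and Section 4 contains the proofs.

\section{Main results}

Let $\PP_z,\E_z$ refer to the annealed process started from $z\ge1$ individuals, so that $\PP=\PP_1$, and set
$$L_k=\ln (Z_k/Z_0).$$
Under the annealed law, $\{Z_n\}$ is a homogeneous Markov chain. Hence a statement about $(L_k)$ under $\PP_z$ is also a statement about $(\ln(Z_{n_0+k}/Z_{n_0}))$ given $Z_{n_0}=z$, for every $n_0$.

\subsection{Bernstein's inequality with the optimal constant}

\begin{theorem}\label{T1}
Assume (\ref{B}) and let $H_*=\max\{H,1/2\}$. For all $z,n\ge1$ and $x>0$,
\begin{equation}\label{upper}
\PP_z\Big(\max_{k\le n}(L_k-k\mu)\ge x\sigma\sqrt n\Big)\le
\exp\bigg\{-\frac{x^2}{2\big(1+H_*\frac{x}{\sigma\sqrt n}\big)}\bigg\}.
\end{equation}
In particular, the right-hand side bounds $\PP(Z_{n_0,n}\ge x)$ for every $n_0$.

Conversely, let $H>0$ and $0<c<H_*$. There is a BPRE satisfying (\ref{standing}) and (\ref{B}) for which no constant $C$ makes
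\begin{equation}\label{false}
\PP(Z_{0,n}\ge x)\le C\exp\bigg\{-\frac{x^2}{2\big(1+c\frac{x}{\sigma\sqrt n}\big)}\bigg\}
\end{equation}
true for all $n\ge1$ and $x>0$.
\end{theorem}

For $H\ge1/2$, the bound (\ref{upper}) is exactly the classical Bernstein bound for the random walk $S_n$.

\subsection{Two-sided inequality for arbitrary offspring laws}

The lower tail is not governed by $X$ alone. Indeed, let
$$q=\PP(Z_1\ge2)>0 .$$
Then $\PP(L_n=0)=(1-q)^n$, and $q$ can be arbitrarily small for a given law of $X$. Around the mean, however, $q$ is the only additional parameter that enters the constants. Define the bias
$$h_n(z)=n\mu-\E_zL_n$$
and the constant
$$\kappa=5q^{-2}(1+\mu)\big((1+\mu)^2+\sigma^2\big).$$
When (\ref{B}) holds, we also put
$$\theta=\min\Big\{1,\frac1{2H}\Big\},\qquad K=\max\big\{\kappa,\ 15(q\theta)^{-2}(1+\mu)\,\E m_0^\theta\big\}<\infty .$$

\begin{theorem}\label{T2}
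Let $z,n\ge1$ and $y>0$. Under (\ref{standing}) alone,
\begin{equation}\label{lower}
\PP_z\Big(\min_{k\le n}(L_k-k\mu)\le -h_n(z)-y\Big)\le
\exp\bigg\{-\frac{y^2}{2(n\sigma^2+2\kappa h_n(z)+\kappa y)}\bigg\}.
\end{equation}
If (\ref{B}) also holds, then
\begin{equation}\label{two}
\PP_z\big(|L_n-\E_zL_n|\ge y\big)\le
2\exp\bigg\{-\frac{y^2}{2(n\sigma^2+2K h_n(z)+Ky)}\bigg\}.
\end{equation}
\end{theorem}

To estimate the bias, we measure how much the criticality parameter drops when families are truncated at size $e^u$:
$$\gamma(u)=\mu-\E\ln \E_\xi\min\{Z_1,e^u\},\quad u\ge0,\qquad\quad \Gamma_n=\sum_{k=0}^{n-1}\gamma(k).$$
The function $\gamma$ is non-increasing, $\gamma(0)=\mu$, and $\gamma(u)\to0$ by monotone convergence. Thus $\mu\le\Gamma_n=o(n)$.

\begin{theorem}\label{T3}
For all $z,n\ge1$,
\begin{equation}\label{biasup}
0\le h_n(z)\le h_n(1)\le (9\Gamma_n+12)/q .
\end{equation}
If $\rho=\E[\mathrm{Var}_\xi(Z_1)/m_0]$ is finite, then $h_n(z)\le 6\rho/(qz)$. If (\ref{B}) holds, then
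\begin{equation}\label{biaslow}
h_n(1)\ge \frac{\theta\,\Gamma_n}{12\mu+6}-\frac{\E m_0^\theta}{\theta}.
\end{equation}
\end{theorem}

By (\ref{biasup}), the variance terms in (\ref{lower}) and (\ref{two}) are $(1+o(1))n\sigma^2$, uniformly in $z$.

\subsection{A necessary and sufficient condition}

We now return to the centre $n\mu$ and the variance term $n\sigma^2$ of (\ref{xu}).

\begin{theorem}\label{T4}
Assume (\ref{B}). The following statements are equivalent.
\begin{itemize}
\item[(a)] $\gamma(u)=O\big((\ln u/u)^{2/3}\big)$ as $u\to\infty$.
\item[(b)] There is $C>0$ such that for all $n_0\ge0$, $n\ge1$ and $x>0$,
$$\PP(|Z_{n_0,n}|\ge x)\le 2\exp\bigg\{-\frac{x^2}{2(1+Cx/\sqrt n)}\bigg\}.$$
\item[(c)] There is $C>0$ such that for all $n\ge1$ and $x>0$,
$$\PP(Z_{0,n}\le -x)\le Cn^C\exp\bigg\{-\frac{x^2}{2(1+Cx/\sqrt n)}\bigg\}.$$
\end{itemize}
Moreover, $\gamma(u)=O(u^{-1/2})$ if and only if, for some $C>0$ and all $n_0,n,x$,
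\begin{equation}\label{weak}
\PP(|Z_{n_0,n}|\ge x)\le 2\exp\bigg\{-\frac{x^2}{C(1+x/\sqrt n)}\bigg\}.
\end{equation}
\end{theorem}

The next corollary compares (a) with the usual moment conditions. Let $G(u)=\E[Z_1/m_0;\,Z_1>e^u]$.

\begin{corollary}\label{C1}
Assume (\ref{B}). Statement (b) holds if $\E[(Z_1/m_0)\ln^\beta Z_1]$ is finite for some $\beta>2/3$, and it fails if this expectation is infinite for some $\beta\in(0,2/3)$. If $X$ is bounded, $\gamma$ may be replaced by $G$ in Theorem \ref{T4}.
\end{corollary}

As an example, let $\xi_0$ be a non-constant random variable in $(0,1)$, let $\beta>0$, and take
\begin{equation}\label{example}
p_1(\xi_0)=1-\xi_0,\qquad p_i(\xi_0)=\frac{c_\beta\,\xi_0}{i^2(\ln i)^{1+\beta}},\quad i\ge2,
\end{equation}
where $c_\beta$ is the normalizing constant. Here $X$ is bounded and $G(u)$ is of exact order $u^{-\beta}$. Condition (\ref{Lp}) never holds, and (\ref{KS}) holds only for $\beta>1$. By contrast, (b) holds exactly for $\beta\ge2/3$, (\ref{weak}) holds exactly for $\beta\ge1/2$, and (\ref{two}) holds for every $\beta>0$.

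\section{Application to confidence intervals}

The intervals in \cite{Xu} are one-sided, and those in \cite{FHL,WFGY} are asymptotic. Theorems \ref{T1} and \ref{T2} give two-sided intervals for every $n$.

Assume (\ref{B}). Suppose that $\sigma$, $H$, a constant $\bar\kappa\ge\kappa$ and a bound $b=b(Z_{n_0})\ge h_n(Z_{n_0})$ are known. For instance, a lower bound on $q$ and crude upper bounds on $\mu$ and $\rho$ provide $\bar\kappa$ and, by Theorem \ref{T3}, also $b$. For $\delta\in(0,1/2)$ put $\ell=\ln(1/\delta)$ and
$$r(v,c)=c\ell+\sqrt{c^2\ell^2+2v\ell},$$
$$\Delta_n^+=r(n\sigma^2,H_*),\qquad \Delta_n^-=b+r(n\sigma^2+2\bar\kappa b,\bar\kappa).$$

\subsection{Intervals for $\mu$}

\begin{proposition}\label{P1}
Let $\hat\mu=n^{-1}\ln(Z_{n_0+n}/Z_{n_0})$. The interval $[\hat\mu-\Delta_n^+/n,\infty)$ contains $\mu$ with probability at least $1-\delta$, and $[\hat\mu-\Delta_n^+/n,\ \hat\mu+\Delta_n^-/n]$ contains $\mu$ with probability at least $1-2\delta$.
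\end{proposition}
\textit{Proof.} The number $y=r(v,c)$ solves $y^2=2\ell(v+cy)$ and increases with $v$ and $c$. So (\ref{upper}) and (\ref{lower}) give, for every value $z$ of $Z_{n_0}$,
\begin{equation}\label{ci}
\PP_z\Big(\max_{k\le n}(L_k-k\mu)\ge\Delta_n^+\Big)\le\delta,\qquad
\PP_z\Big(\min_{k\le n}(L_k-k\mu)\le-\Delta_n^-\Big)\le\delta .
\end{equation}
Take $k=n$ and use the Markov property at time $n_0$. \hfill$\square$

\subsection{Intervals for the future population sizes}

\begin{proposition}\label{P2}
With probability at least $1-2\delta$,
$$Z_{n_0}e^{k\mu-\Delta_n^-}\le Z_{n_0+k}\le Z_{n_0}e^{k\mu+\Delta_n^+}\qquad\text{simultaneously for }k=1,\dots,n.$$
\end{proposition}
\textit{Proof.} These inequalities hold outside the two events in (\ref{ci}). \hfill$\square$

\section{Proofs of the theorems}

We use exponential supermartingales, as in Freedman \cite{Freedman}, and Cram\'er's change of measure. One-generation comparisons of $\ln(Z_{k+1}/Z_k)$ with $\ln m_k$ appear in \cite{BB}, convexity bounds for $Z_{k+1}/Z_k$ appear in \cite{GLM}, and truncation of family sizes is classical. The additional ingredient here is Lemma \ref{key}, which uses the bias $h_n$ as a compensator.

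Let $\Lambda(t)=\ln\E e^{t(X-\mu)}\ge0$. The usual series estimates give
\begin{align}
\Lambda(t)&\le\frac{\sigma^2t^2}{2(1-Ht)},&&0\le t<1/H,\ \text{ under (\ref{B})},\label{Lplus}\\
\Lambda(-t)&\le\frac{\sigma^2t^2}{2(1-\mu t/3)},&&0\le t<3/\mu,\ \text{ since }\mu-X\le\mu.\label{Lminus}
\end{align}
We shall also use, for $v,c,y>0$, the identity
\begin{equation}\label{opt}
ty-\frac{vt^2}{2(1-ct)}=\frac{y^2}{2(v+cy)}\qquad\text{at }\ t=\frac{y}{v+cy}<\frac1c .
\end{equation}

Let $R_z=z^{-1}\sum_{i=1}^zN_{0,i}\ge1$, so that $L_1=\ln R_z$ under $\PP_z$, and put
$$d(z)=\mu-\E\ln R_z,\qquad B=(1+\mu)^2+\sigma^2 .$$

\begin{lemma}\label{one}
The function $d$ is non-increasing and $0\le d\le\mu$. For all $z\ge1$,
\begin{equation}\label{moments}
\E\min\{1,\log_2R_z\}\ge q,\qquad \E(1+\ln R_z)^2\le B,
\end{equation}
and, for every real $t\le1$,
\begin{equation}\label{power}
\E R_z^t\le \E m_0^t-t(1-t)\,d(z).
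\end{equation}
\end{lemma}
\textit{Proof.} The average $R_{z+1}$ is the mean of the $z+1$ averages obtained by omitting one term. Hence Jensen's inequality gives
$$\E_\xi f(R_1)\le \E_\xi f(R_z)\le \E_\xi f(R_{z+1})\le f(m_0)$$
for every concave $f$ on $[1,\infty)$ with $|f(a)|=O(a)$. Apply this to the functions
$$\ln a,\qquad \min\{1,\log_2a\},\qquad (1+\ln a)^2,\qquad a^t-t(1-t)\ln a,$$
and take expectations. The last two are concave on $[1,\infty)$ because their second derivatives are $-2a^{-2}\ln a$ and $t(1-t)a^{-2}(1-a^t)$. \hfill$\square$

\medskip
The Markov property gives $h_0=0$ and
\begin{equation}\label{hrec}
h_n(z)=\sum_{k=0}^{n-1}\E_z d(Z_k),\qquad h_{n+1}(z)=d(z)+\E_zh_n(Z_1).
\end{equation}
So $0\le h_n(z)\le n\mu$, and $h_n(z)$ is non-decreasing in $n$. It is non-increasing in $z$, because adding ancestors enlarges every generation.

\begin{lemma}\label{hit}
Let $z\le w$ be positive integers and $T=\inf\{k\ge1:Z_k\ge w\}$. For all $j\ge0$,
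$$\E_zT\le\frac{1+\log_2(w/z)}{q},\qquad 0\le h_{j+1}(z)-h_j(w)\le d(z)\,\E_zT .$$
\end{lemma}
\textit{Proof.} By (\ref{moments}), $\eta_k=\min\{1,\log_2(Z_k/Z_{k-1})\}$ has conditional mean at least $q$ given $Z_0,\dots,Z_{k-1}$. Since $Z_k\le w$ for $k<T$,
$$q\,\E_z(T\wedge n)\le\E_z\sum_{k=1}^{T\wedge n}\eta_k\le\log_2(w/z)+1 .$$
Letting $n\to\infty$ proves the first claim. Monotonicity gives $h_{j+1}(z)\ge h_j(w)$. Finally, $T\ge1$ and $Z_k\ge z$, so
$$\sum_{k=0}^{j}d(Z_k)\le d(z)\,T+\sum_{k=T}^{T+j-1}d(Z_k).$$
By the strong Markov property, the last sum has mean $\E_zh_j(Z_T)\le h_j(w)$. \hfill$\square$

\subsection{Proof of Theorem \ref{T1}}

Put $v=n\sigma^2$, $y=x\sigma\sqrt n$ and $g(y)=y^2/(2(v+H_*y))$. Let $0<t\le1$ with $t<1/H_*$. By (\ref{power}), $\exp\{t(L_k-k\mu)-k\Lambda(t)\}$ is a supermartingale. Ville's maximal inequality and (\ref{Lplus}) show that the probability in (\ref{upper}) is at most
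$$\exp\Big\{-ty+\frac{vt^2}{2(1-H_*t)}\Big\}.$$
If $y\le v+H_*y$, then (\ref{opt}) gives (\ref{upper}). Otherwise $H_*<1$ and $y>y_1:=v/(1-H_*)$, and we take $t=1$. By (\ref{opt}), $y_1-v/(2(1-H_*))=g(y_1)$. Since $g'\le1/(2H_*)\le1$, it follows that $y-v/(2(1-H_*))\ge g(y)$. This proves (\ref{upper}).

For the converse, suppose first that $c<1/2$. Take (\ref{example}) with $\beta=1$, where $\xi_0$ has two values so close that $|X-\mu|\le H$. Then (\ref{B}) holds and $\ln\PP(L_1\ge y)\sim-y$ as $y\to\infty$. With $n=1$, (\ref{false}) would force an exponential decay rate of at least $1/(2c)>1$, a contradiction.

Now suppose that $c<H$. Choose integers $2\le k_1<k_2$ such that $a=\ln(k_2/k_1)\in(3H,3.4H)$, and define $p\in(0,1/2)$ by $(1-2p)a=3H$. In each generation, let all individuals have $k_2$ children with probability $p$, and let all have $k_1$ children otherwise. Then $L_n=S_n$ and
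$$\E(X-\mu)^3=(1-2p)a\sigma^2=3H\sigma^2 .$$
For $k\ge4$ we have $\E(X-\mu)^k\le(3.4H)^{k-2}\sigma^2\le\frac12k!H^{k-2}\sigma^2$, so (\ref{B}) holds. By Cram\'er's theorem, for small $\varepsilon>0$,
$$-\lim_{n\to\infty}\frac1n\ln\PP(S_n-n\mu\ge n\varepsilon)=\sup_t\{t\varepsilon-\Lambda(t)\}
=\frac{\varepsilon^2}{2\sigma^2}-\frac{H\varepsilon^3}{2\sigma^4}+O(\varepsilon^4).$$
For small $\varepsilon$ this is less than $\varepsilon^2/(2(\sigma^2+c\varepsilon))$, which contradicts (\ref{false}). \hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

The Doob martingale of $L_n-\E_zL_n$ is $L_k-k\mu+h_n(z)-h_{n-k}(Z_k)$. We exponentiate it with slightly different weights on its two parts. The difference between the weights absorbs the second-order error caused by branching.

\begin{lemma}\label{key}
Let $z\ge1$ and $j\ge0$. Under $\PP_z$, put $D=h_{j+1}(z)-h_j(Z_1)$. Then
\begin{equation}\label{keyminus}
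\E_z\exp\{-tL_1-(t+\kappa t^2)D\}\le\E m_0^{-t},\qquad 0\le t\le1/\kappa .
\end{equation}
If (\ref{B}) holds, then also
\begin{equation}\label{keyplus}
\E_z\exp\{tL_1+(t-Kt^2)D\}\le\E m_0^{t},\qquad 0\le t\le1/K .
\end{equation}
\end{lemma}
\textit{Proof.} Write $d=d(z)$ and $U=L_1\ge0$. By (\ref{hrec}), Lemma \ref{hit} and $1/\ln2<3/2$,
\begin{equation}\label{D}
\E_zD=d,\qquad 0\le D\le\frac{3d}{2q}(1+U).
\end{equation}

For (\ref{keyminus}), let $s=t+\kappa t^2\le2t$. Since $1-e^{-a}\ge ae^{-a/2}$ for $a\ge0$,
$$e^{-tU}-e^{-tU-sD}\ge sD\,e^{-tU-sD/2}\ge sD\,(1-tU-sD/2).$$
We use (\ref{power}) with exponent $-t$, and then (\ref{D}), (\ref{moments}) and $d\le\mu$:
\begin{align*}
\E_ze^{-tU-sD}&\le\E m_0^{-t}+(t+t^2-s)d+2t^2\,\E_z(UD)+2t^2\,\E_zD^2\\
&\le\E m_0^{-t}+t^2d\Big(1+\frac{3B}{q}+\frac{9\mu B}{2q^2}-\kappa\Big).
\end{align*}
The bracket is negative because $\kappa=5(1+\mu)B/q^2$.

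For (\ref{keyplus}), let $s=t-Kt^2\in[0,t]$ and $V=tU+sD$. By (\ref{D}) and $t\le1/K$,
$$0\le V\le\frac{3t(1+\mu)}{2q}(1+U)\le\frac\theta2(1+U).$$
We have $e^V-e^{tU}\le sDe^V\le sD+tDVe^V$. Also, $u^2e^{-\theta u/2}\le16/(e\theta)^2$ for $u\ge0$, and $\E_ze^{\theta U}\le\E m_0^\theta$ by (\ref{power}). Therefore
$$\E_z\big[(1+U)^2e^{\theta(1+U)/2}\big]\le6\,\theta^{-2}\,\E m_0^\theta .$$
Combining these bounds with (\ref{power}) and (\ref{D}), we obtain
$$\E_ze^V\le\E m_0^t+t^2d\Big(1+\frac{27(1+\mu)\E m_0^\theta}{2(q\theta)^2}-K\Big)\le\E m_0^t .$$
This proves the lemma. \hfill$\square$

\medskip
Fix $z$ and $n$, and write $h=h_n(z)$. For $0\le t\le1/\kappa$, (\ref{keyminus}) and the Markov property show that
$$Y_k=\exp\big\{-t(L_k-k\mu)-k\Lambda(-t)-(t+\kappa t^2)\big(h-h_{n-k}(Z_k)\big)\big\},\quad 0\le k\le n,$$
is a supermartingale under $\PP_z$ with $Y_0=1$. In particular,
\begin{equation}\label{laplace}
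\E_ze^{-tL_n}\le(\E m_0^{-t})^n\,e^{(t+\kappa t^2)h}.
\end{equation}
If $L_k-k\mu\le-h-y$, then $Y_k\ge\exp\{ty-n\Lambda(-t)-\kappa t^2h\}$. By (\ref{Lminus}) and $\kappa\ge\mu/3$,
$$n\Lambda(-t)+\kappa t^2h\le\frac{(n\sigma^2+2\kappa h)\,t^2}{2(1-\kappa t)},\qquad 0\le t<1/\kappa .$$
Ville's inequality and (\ref{opt}) now give (\ref{lower}).

Under (\ref{B}), iterating (\ref{keyplus}) in the same way and using (\ref{Lplus}) with $K\ge H$ gives
$$\ln\E_ze^{t(L_n-\E_zL_n)}\le n\Lambda(t)+Kt^2h\le\frac{(n\sigma^2+2Kh)\,t^2}{2(1-Kt)},\qquad0\le t<1/K .$$
Markov's inequality and (\ref{opt}) bound the upper tail in (\ref{two}). The lower tail is covered by (\ref{lower}). \hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

We first compare $d$ with $\gamma$. For $u\ge0$, let $\tilde R$ be the average of $\min\{N_{0,i},e^u\}$ over $i\le z$, and let $\tilde m=\E_\xi\tilde R$. Then $1\le\tilde R\le R_z$ and $\E\ln\tilde m=\mu-\gamma(u)$. Moreover,
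$$\ln\frac{\tilde m}{\tilde R}\le\frac{\tilde m-\tilde R}{\tilde R}
=\frac{\tilde m-\tilde R}{\tilde m}+\frac{(\tilde m-\tilde R)^2}{\tilde m\tilde R}.$$
Hence $\E_\xi\ln(\tilde m/\tilde R)\le\mathrm{Var}_\xi(\tilde R)/\tilde m\le e^u/z$. Taking $e^u=\sqrt z$, and then repeating the argument without truncation, we get
\begin{equation}\label{dup}
d(z)\le\gamma(\tfrac12\ln z)+z^{-1/2},\qquad d(z)\le\rho/z .
\end{equation}
In the other direction, $R_z/\tilde R\le\max_{i\le z}\max\{1,N_{0,i}e^{-u}\}$. Under (\ref{B}), the inequality $\ln^+a\le a^\theta/\theta$ thus gives
$$\E\ln R_z\le\E\ln\tilde m+z\,\E\ln^+(Z_1e^{-u})\le\mu-\gamma(u)+z\,e^{-\theta u}\,\E m_0^\theta/\theta .$$
With $e^{\theta u}=z^2$ this becomes
\begin{equation}\label{dlow}
d(z)\ge\gamma\Big(\frac2\theta\ln z\Big)-\frac{\E m_0^\theta}{\theta z}.
\end{equation}

The paths of $\{Z_k\}$ are non-decreasing. By Lemma \ref{hit}, applied at the entrance time, the chain spends an expected time of at most $2/q$ in each interval $[2^jz,2^{j+1}z)$. So (\ref{hrec}) yields
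$$h_n(z)\le\frac2q\sum_{j=0}^{n-1}d(2^jz)+n\,d(2^nz)\le\frac3q\sum_{j=0}^{n-1}d(2^jz).$$
The second bound in (\ref{dup}) gives $h_n(z)\le6\rho/(qz)$. The first gives
$$\sum_{j=0}^{n-1}d(2^j)\le\sum_{j=0}^{n-1}\gamma(j/3)+4\le3\Gamma_n+4,$$
and (\ref{biasup}) follows.

For (\ref{biaslow}), let $J=\lceil3\mu\rceil$ and $M=\lceil2J/\theta\rceil\le(6\mu+3)/\theta$. Since $\ln Z_k\ge0$ and $\E\ln Z_k\le k\mu$, Markov's inequality gives $\PP(Z_k\le2^{Jk})\ge1/2$. By (\ref{hrec}), (\ref{dlow}) and the monotonicity of $\gamma$,
$$h_n(1)\ge\frac12\sum_{k=0}^{n-1}d(2^{Jk})\ge\frac12\sum_{k=0}^{n-1}\gamma(Mk)-\frac{\E m_0^\theta}{\theta}\ge\frac{\Gamma_n}{2M}-\frac{\E m_0^\theta}{\theta}.$$
This proves (\ref{biaslow}). \hfill$\square$

\subsection{Proof of Theorem \ref{T4}}

In this proof, all constants and all thresholds for ``large $n$'' depend only on the law of the environment. The constants $c$ and $C$ may change from line to line. Since $n\gamma(n)\le\Gamma_n$, statement (a) is equivalent to the existence of $A_0$ such that
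\begin{equation}\label{Gam}
\Gamma_n\le A_0\,n^{1/3}(\ln n)^{2/3},\qquad n\ge2 .
\end{equation}
Under $\PP_z$, put $W_n=e^{L_n-S_n}$. Then $\E_zW_n=1$ and $\E_z\ln W_n=-h_n(z)$.

For small $|s|$, let $\PP^{(s)}_z$ be the law of the BPRE whose i.i.d.\ environment has density $m_0^s/\E m_0^s$ with respect to the law of $\xi_0$. This BPRE satisfies (\ref{standing}), and we mark its parameters with the superscript $(s)$. For a non-negative function $F$ of $\xi_0,\dots,\xi_{n-1}$ and $Z_0,\dots,Z_n$,
\begin{equation}\label{tilt}
\E_z[e^{sS_n}F]=(\E m_0^s)^n\,\E^{(s)}_zF .
\end{equation}

\begin{lemma}\label{stable}
Assume (\ref{B}). For large $n$, all $|s|\le n^{-1/4}$ and all $z\ge1$,
$$\kappa^{(s)}\le2\kappa,\qquad h_n^{(s)}(z)\le C\Gamma_n,\qquad h_n^{(s)}(1)\ge c\,\Gamma_n-C,$$
and $\PP^{(s)}(S_n\in I)\le C|I|/\sqrt n$ for every interval $I$ of length $|I|\ge1$.
\end{lemma}
\textit{Proof.} Recall that $\E m_0^t<\infty$ for $t<1/H$ and that $\theta<1/H$. By dominated convergence, $\mu^{(s)}$, $\sigma^{(s)}$, $q^{(s)}$, $\E^{(s)}m_0^\theta$ and $\E^{(s)}X^3$ are continuous at $s=0$. This gives the bound on $\kappa^{(s)}$ and, by the Berry--Esseen theorem, the last assertion.

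Let $Q_u=X-\ln\E_\xi\min\{Z_1,e^u\}\in[0,X]$. Then $\gamma(u)=\E Q_u$ and $\gamma^{(s)}(u)\,\E m_0^s=\E[e^{sX}Q_u]$. On $\{X\le n^{1/4}\}$ we have $e^{-1}\le e^{sX}\le e$, and $\E[Xe^{|s|X};X>n^{1/4}]\le1/n$ for large $n$. Summing over $u=0,\dots,n-1$ gives
$$e^{-1}(\Gamma_n-1)\le\Gamma_n^{(s)}\,\E m_0^s\le e\,\Gamma_n+1 .$$
Now apply (\ref{biasup}) and (\ref{biaslow}) under $\PP^{(s)}$, recalling that $\Gamma_n\ge\mu$. The same $\theta$ may be used, because the proof of (\ref{biaslow}) needs only $\theta\le1$ and the finiteness of $\E^{(s)}m_0^\theta$. \hfill$\square$

\medskip\noindent
\textit{Proof that (a) implies (b).} Put $v=n\sigma^2$, $y=x\sigma\sqrt n$ and $P=\PP_z(L_n-n\mu\le-y)$. We claim that for large $n$, all $z\ge1$ and all $x>0$,
\begin{equation}\label{goal}
P\le\exp\Big\{-\frac{y^2}{2(v+Cy)}\Big\}.
\end{equation}
For every $r\ge0$ we have $P\le I_1+I_2$, where
$$I_1=\PP(S_n-n\mu\le-y+r),\qquad I_2=\PP_z(L_n-n\mu\le-y,\ \ln W_n<-r).$$

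\textit{Step 1: a bound with a polynomial gain.} Exponential bounds for sums lose a factor of order $1/x$; see Talagrand \cite{Tal}. We recover part of this factor and use it to offset the bias.

Let $1\le x\le n^{1/5}$ and $t=y/(v+\mu y/3)$. For large $n$ we have $x/(2\sigma)\le t\sqrt n\le x/\sigma$ and $t\le n^{-1/4}$. Apply (\ref{tilt}) with $s=-t$, and cut $(-\infty,-y+r]$ into intervals of length $1/t$. Lemma \ref{stable} gives
\begin{align*}
I_1&=e^{n\Lambda(-t)}\,\E^{(-t)}\big[e^{t(S_n-n\mu)};\,S_n-n\mu\le-y+r\big]\\
&\le e^{n\Lambda(-t)-ty+tr}\sum_{j\ge0}e^{-j}\frac{C}{t\sqrt n}\le\frac Cx\,e^{n\Lambda(-t)-ty+tr}.
\end{align*}
On the event in $I_2$ we have $e^{-t(L_n-n\mu+y)}e^{-t(\ln W_n+r)}\ge1$. Hence
$$I_2\le e^{tn\mu-ty-tr}\,\E_z\big[e^{tS_n-2tL_n}\big]=e^{tn\mu-ty-tr}(\E m_0^t)^n\,\E_z^{(t)}e^{-2tL_n}.$$
For large $n$ we have $2t\le1/\kappa^{(t)}$, so (\ref{laplace}) applies under $\PP^{(t)}_z$ with $2t$ in place of $t$. Since $\E^{(t)}m_0^{-2t}=\E m_0^{-t}/\E m_0^t$, it yields
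$$I_2\le\exp\big\{n\Lambda(-t)-ty-tr+4t\,h_n^{(t)}(z)\big\}\le\exp\big\{n\Lambda(-t)-ty-tr+Cx\Gamma_n/\sqrt n\big\}.$$
Choose $r$ with $e^{tr}=\sqrt x$. By (\ref{Lminus}) and (\ref{opt}), there is a constant $A_1\ge1$ such that
\begin{equation}\label{gain}
P\le F_n(x)\exp\Big\{-\frac{y^2}{2(v+\mu y/3)}\Big\},\qquad F_n(x)=\frac{A_1}{\sqrt x}\exp\Big\{\frac{A_1x\Gamma_n}{\sqrt n}\Big\}.
\end{equation}

\textit{Step 2: intermediate $x$.} Put
$$x_0=4A_1^2,\qquad x_n=\frac{n^{1/6}(\ln n)^{1/3}}{24A_0A_1}.$$
For large $n$ we have $x_0\le x_n\le n^{1/5}$. By (\ref{Gam}), $F_n(x_0)\to1/2$ and $F_n(x_n)\le A_1x_n^{-1/2}n^{1/24}\to0$. The function $\ln F_n$ is convex, so $F_n\le1$ on $[x_0,x_n]$ for large $n$. Thus (\ref{gain}) proves (\ref{goal}) in this range.

\textit{Step 3: $0<x\le x_0$.} Take $r=n^{2/5}$. We have
$$\E_z(\ln W_n)^-=h_n(z)+\E_z(\ln W_n)^+\le h_n(1)+1 .$$
By Markov's inequality, (\ref{biasup}) and (\ref{Gam}), $I_2\to0$ uniformly in $z$ and $x$. By the central limit theorem, $I_1\le\frac12e^{-x^2/2}+o(1)$ uniformly in $x>0$. So $P\le e^{-x^2/2}$ on $(0,x_0]$ for large $n$, which implies (\ref{goal}).

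\textit{Step 4: $x\ge x_n$.} By (\ref{biasup}) and (\ref{Gam}), $h=h_n(z)\le A_2x_n^2$ for a constant $A_2$. For large $n$ it follows that $h/y\le\min\{1/2,A_2y/v\}$. Inequality (\ref{lower}), with $y-h$ in place of $y$, gives
$$P\le\exp\Big\{-\frac{y^2(1-h/y)^2}{2(v+2\kappa y)}\Big\}.$$
Since $(1-a)^{-2}\le1+6a\le4$ for $0\le a\le1/2$,
$$(v+2\kappa y)(1-h/y)^{-2}\le v+(6A_2+8\kappa)y .$$
This completes the proof of (\ref{goal}).

Together with Theorem \ref{T1}, (\ref{goal}) gives (b) for all $n$ greater than some $n_1$. Let $n\le n_1$. If $y>n\mu$, then $P=0$ because $L_n\ge0$, and Theorem \ref{T1} suffices. If $y\le n\mu$, the right-hand side in (b) is at least $2\exp\{-\mu n_1/(2C\sigma)\}$, which exceeds $1$ for large $C$.

\medskip\noindent
\textit{Proof that (b) implies (c) and (c) implies (a).} The first implication is immediate. Assume (c), and let $V=n\mu-L_n\le n\mu$. For a constant $a>0$,
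$$\PP(V\ge y)\le Cn^C\exp\Big\{-\frac{y^2}{2(v+ay)}\Big\},\qquad y>0 .$$
Take $t=(\ln n/n)^{1/3}$, with $n$ so large that $4at\le1$ and $t\le n^{-1/4}$. The expression $ty-y^2/(2(v+ay))$ can be positive only if $y<4tv$. For such $y$ it is at most
$$ty-\frac{y^2}{2v(1+4at)}\le\frac{vt^2}{2}(1+4at).$$
Since $\E e^{tV}\le1+\int_0^{n\mu}te^{ty}\PP(V\ge y)\,dy$ and $nt^3=\ln n$, we obtain
$$\ln\E e^{tV}\le\frac{vt^2}{2}+C\ln n .$$
On the other hand, $\Lambda(-t)=\sigma^2t^2/2+O(t^3)$. By (\ref{tilt}), Jensen's inequality and Lemma \ref{stable},
\begin{align*}
\ln\E e^{tV}=n\Lambda(-t)+\ln\E^{(-t)}W_n^{-t}&\ge n\Lambda(-t)+t\,h_n^{(-t)}(1)\\
&\ge\frac{vt^2}{2}-C\ln n+t(c\,\Gamma_n-C).
\end{align*}
Comparing the two bounds gives $\Gamma_n\le C\ln n/t$, which is (\ref{Gam}).

\medskip\noindent
\textit{Proof of the last assertion.} The condition $\gamma(u)=O(u^{-1/2})$ is equivalent to $\Gamma_n=O(\sqrt n)$ and hence, by Theorem \ref{T3}, to $h_n(1)=O(\sqrt n)$. If (\ref{weak}) holds, integration in $x$ shows that $\sup_n\E|Z_{0,n}|<\infty$, so $h_n(1)=O(\sqrt n)$.

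Conversely, suppose that $h_n(1)\le A_3\sigma\sqrt n$ for all $n$. For $x\ge2A_3$, the inequality $|L_n-n\mu|\ge y$ implies $|L_n-\E_zL_n|\ge y/2$. Then (\ref{weak}) follows from (\ref{two}) and $h_n(z)\le n\mu$. For $x<2A_3$, the right-hand side of (\ref{weak}) exceeds $1$ when $C$ is large. \hfill$\square$

\subsection{Proof of Corollary \ref{C1}}

With $Q_u$ as in the proof of Lemma \ref{stable}, put
$$g_u=1-e^{-Q_u}=\E_\xi(Z_1-e^u)^+/m_0 .$$
Since $0\le Q_u\le X$, we have $g_u\le Q_u\le(1+X)g_u$. Also $(1-e^{-1})G(u+1)\le\E g_u\le G(u)$. Hence, for every $r>0$,
$$(1-e^{-1})\,G(u+1)\le\gamma(u)\le(1+r)\,G(u)+\E[X;X>r].$$
If $X$ is bounded, take for $r$ a bound on $X$; this proves the last statement. In general, the choice $r=2\theta^{-1}\ln u$ gives $\gamma(u)\le C(G(u)\ln u+u^{-1})$ for $u\ge2$.

If $\E[(Z_1/m_0)\ln^\beta Z_1]<\infty$ for some $\beta>2/3$, then $G(u)=O(u^{-\beta})$, so (a) holds. If (a) holds, then $G(u)=O((\ln u/u)^{2/3})$, so
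$$\E[(Z_1/m_0)\ln^\beta Z_1]=\int_0^\infty\beta u^{\beta-1}G(u)\,du<\infty$$
for every $\beta\in(0,2/3)$. The corollary now follows from Theorem \ref{T4}. \hfill$\square$

\begin{thebibliography}{00}
\footnotesize
\bibitem{BB} V. Bansaye, J. Berestycki, Large deviations for branching processes in random environment, Markov Process. Related Fields 15 (2009) 493--524.
\bibitem{FHL} X. Fan, H. Hu, Q. Liu, Uniform Cram\'er moderate deviations and Berry--Esseen bounds for a supercritical branching process in a random environment, Front. Math. China 15 (2020) 891--914.
\bibitem{Freedman} D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100--118.
\bibitem{GLM} I. Grama, Q. Liu, E. Miqueu, Berry--Esseen's bound and Cram\'er's large deviation expansion for a supercritical branching process in a random environment, Stochastic Process. Appl. 127 (2017) 1255--1281.
\bibitem{HL} C. Huang, Q. Liu, Moments, moderate and large deviations for a branching process in a random environment, Stochastic Process. Appl. 122 (2012) 522--545.
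\bibitem{SW} W.L. Smith, W.E. Wilkinson, On branching processes in random environments, Ann. Math. Stat. 40 (1969) 814--827.
\bibitem{Tal} M. Talagrand, The missing factor in Hoeffding's inequalities, Ann. Inst. H. Poincar\'e Probab. Statist. 31 (1995) 689--702.
\bibitem{Tanny} D. Tanny, A necessary and sufficient condition for a branching process in a random environment to grow like the product of its means, Stochastic Process. Appl. 28 (1988) 123--139.
\bibitem{WFGY} H. Wu, X. Fan, Z. Gao, Y. Ye, Wasserstein-1 distance and nonuniform Berry--Esseen bound for a supercritical branching process in a random environment, arXiv:2307.01084 (2023).
\bibitem{Xu} H. Xu, Deviation inequalities for a supercritical branching process in a random environment, arXiv:2109.03489 (2021).
\bibitem{Ye} Y. Ye, Upper bound for the tail functions of the growth rate for supercritical branching processes in random environment, arXiv:1912.11790 (2019).
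\end{thebibliography}
\end{document}
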